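# Exact Example-Free Learning of Reversible Languages with Prefix Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A prefix query asks whether a string belongs to a language and, if not, whether some extension of it does. Fernando, Rubin and Gopinath used such queries to learn the language of a parser without examples. Their guarantee is approximate, and holds only relative to a sampler. We ask when prefix queries alone suffice for *exact* learning in polynomial time.

We present RPL\*, which does this for every $k$-reversible language, for each fixed $k$. It needs no examples, no equivalence queries and no bound on the size of the target, and it never returns a wrong automaton. On a 0-reversible language with $n$ states over an alphabet $A$, it asks $O(|A|n^2)$ queries in expectation, which is optimal. The best previous result needed a teacher that supplies shortest completions. We also prove two dichotomies, which show that, under natural closure assumptions, reversibility conditions determine exactly when polynomially many prefix queries can identify a language, and when they can complete a prefix.

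## 1 Introduction

A model of the inputs that a program accepts is useful for testing the program and for comparing it with its specification. Often the only source of information is the program's parser, which we can run but cannot inspect. Fernando, Rubin and Gopinath [6] point out that a typical parser distinguishes valid strings, incomplete strings, and strings that no continuation can repair. They call this three-valued question a *prefix query*. Their algorithm PL\* learns an automaton from prefix queries, testing its hypotheses on randomly generated strings.

Consider one of their benchmarks, a parser for arithmetic expressions that permits 100 levels of parentheses. Its automaton has about 200 states. Their sampler almost never reaches the hundredth level, so its tests cannot tell the correct automaton from one that permits 101 levels. Yet a discrepancy of this kind is just what an analyst might be looking for.

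For arbitrary regular languages, exact learning from prefix queries alone is infeasible. The benchmarks of [6], however, are all *reversible* in Angluin's sense [2], up to a short delay. Reversible languages can be learned from a teacher that supplies a completion for each incomplete string [14]. A parser says only that a completion exists, and it is remarked in [6] that parsers do not seem able to do more. We show that for reversible languages the learner can find the completions itself.

**Contributions.**

1. We give an algorithm, RPL\*, that learns every $k$-reversible language exactly from $O(|A|^{k+1}n^2)$ prefix queries in expectation. It runs in expected polynomial time for fixed $k$ (Theorem 5.7), and has a deterministic polynomial-time variant.
2. We prove that the bound $O(|A|n^2)$ for $k=0$ is optimal, and that exponential dependence on $k$ is necessary (Theorem 6.2).
3. We show that a class closed under intersection and inverse morphisms, and containing $\{ab\}$, is learnable from polynomially many prefix queries if and only if all its languages are 0-reversible (Theorem 6.3).
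4. We show that prefixes can be completed with polynomially many queries throughout a variety of regular languages if and only if its automata are reversible inside each strongly connected component (Theorems 5.8 and 6.4).

Section 2 gives definitions, Section 3 states the problems, and Section 4 reviews earlier work. Section 5 presents and analyses RPL\*. Section 6 treats the benchmarks and the lower bounds, and Section 7 discusses what remains open.

## 2 Background

### 2.1 Automata and the Prefix Query

Let $A$ be an alphabet with $|A|\ge2$, and let $X\subseteq A^*$ be a non-empty regular target language. (One query detects the empty language.) Let $M$ be the minimal deterministic finite automaton (DFA) for $X$. We write $q\cdot w$ for the state reached from $q$ by reading $w$, and $\langle w\rangle$ for the state reached from the initial state.

A state is *viable* if it accepts some string. We write $n$ for the number of viable states. There is at most one other state, denoted $\bot$. A *component* of a directed graph always means a strongly connected component.

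**Definition 2.1 (Prefix Query [6]).** The *label* $\lambda(q)$ of a state $q$ is MEMBER if $q$ is final, LIVE if $q$ is viable but not final, and DEAD if $q=\bot$. A prefix query on $x$ returns $P(x)=\lambda(\langle x\rangle)$.

A string $x$ is *viable* if $P(x)\neq$ DEAD. A *completion* of $x$ is a string $z$ with $xz\in X$.

### 2.2 Reversible Languages

**Definition 2.2 ($k$-Reversible Language [2]).** $X$ is *$k$-reversible* if $uvw,\,u'vw\in X$ and $|v|=k$ imply $\langle uv\rangle=\langle u'v\rangle$.

For $k=0$, this says that $M$ has one final state and that no symbol sends two states to the same viable state.

**Definition 2.3 (Componentwise $k$-Reversible Language).** $X$ is *componentwise $k$-reversible* if, for every component $C$ of $M$, all $p,p'\in C$, all $v\in A^k$ and all $w\in A^*$,
$$p\cdot vw=p'\cdot vw\in C\quad\Longrightarrow\quad p\cdot v=p'\cdot v .$$

Every $k$-reversible language has this property, as one sees by appending to $w$ a string accepted from $p\cdot vw$. Every finite language has it with $k=0$.

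Our bounds use the parameter
$$\gamma=\max_{q}\ \bigl|\{v\in A^*: |v|\le k,\ q\cdot v\ne\bot\}\bigr|.$$
Thus $\gamma=1$ when $k=0$, and $\gamma<2|A|^k$ in general. It is much smaller when most symbols cause an error.

## 3 Problem Statement

The learner knows $A$ and $k$ and may ask prefix queries. It does not know $n$ or $\gamma$. We consider two problems.

- **Exact learning:** halt and return $M$.
- **Completion:** given a viable string, return a completion of it.

The obvious approach is to append viable symbols uniformly at random. This fails for both problems, even on 0-reversible languages.

For completion, take a counter with values $0,\dots,n-1$ that accepts at $0$, with two incrementing symbols and one decrementing symbol. From the top value, the walk needs $2^{\Omega(n)}$ expected steps to accept.

For learning, take the language `arith` of [6] with nesting limit $D$. It has ten digits and four operators. Give a state at depth $d$ the weight $\frac{10}{9}2^d$ if it expects an operand, and $2^d$ otherwise. At depths $d\ge 2$, the sampler of [6] picks a viable symbol uniformly. The expected weight does not increase, because
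$$\tfrac1{11}\cdot\tfrac{20}{9}+\tfrac{10}{11}=\tfrac{10}9\qquad\text{and}\qquad \tfrac45\cdot\tfrac{10}9+\tfrac15\cdot\tfrac12<1 .$$
An excursion from depth 2 therefore reaches depth $D$ with probability at most $2^{2-D}$. Hence $\ell$ steps of the sampler reach the limit with probability at most $\ell\,2^{2-D}$.

## 4 Related Work

### 4.1 Learning with Examples or Counterexamples

Angluin's L\* [3] learns every regular language from membership and equivalence queries. Variants replace membership queries by prefix queries [6], or by *correction queries*, which return a shortest completion [4]. Kruger, Junges and Rot [7] exploit observable errors in a similar framework. All of these obtain exactness from an equivalence check.

Angluin [2] learns $k$-reversible languages in the limit from positive examples. Bhattamishra, Blunsom and Kanade [5] show that general DFAs remain cryptographically hard to learn from positive examples annotated with their viable next symbols.

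### 4.2 Learning without Examples

Membership queries alone require exponentially many queries, even when $n$ is known [1]. This is already so for singleton languages, which are 0-reversible.

Rivest and Schapire [11] learn permutation automata with high probability, using random walks in place of counterexamples. Ron and Rubinfeld [12] treat automata of small cover time. Both rely on a random walk exploring the target quickly. As Section 3 shows, this fails once the permutations are only partial.

The closest result is due to Tîrnăucă and Knuutila [14], who learn $k$-reversible languages in polynomial time from correction queries alone. A correction query determines the answer to a prefix query, so our result obtains their conclusion from a weaker teacher.

### 4.3 Summary of Algorithms

| Work | Targets | Information used | Guarantee |
|---|---|---|---|
| [3] | regular | membership and equivalence queries | exact |
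| [6] | regular | prefix and equivalence queries | exact |
| [6] | regular | prefix queries | approximate, relative to a sampler |
| [2] | $k$-reversible | positive examples | in the limit |
| [14] | $k$-reversible | correction queries | exact |
| This work | $k$-reversible | prefix queries | exact |

Several of our ingredients are borrowed. The observation table and Lemma 5.1 are from [11]. The use of a shared completion to certify that two states are equal is from [2, 14]. Our window graph is a higher block presentation [8], and its loops are analogous to the spanning-tree generators of a graph's fundamental group [13]. Lemma 5.2 is a form of the classical fact that random walks explore Eulerian digraphs quickly.

To our knowledge, the trap test that combines these ingredients is new, as are the resulting bounds and dichotomies.

## 5 Method

### 5.1 Overview

RPL\* builds a hypothesis whose states carry the three labels. If every viable state of the hypothesis can reach a MEMBER state, then the hypothesis proposes completions. Checking a few of them either refutes it or proves it correct.

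Otherwise, the hypothesis contains a *trap*: a set of LIVE states from which it sees no way to accept. The hypothesis is then certainly wrong, but we have no counterexample. To find one, we walk at random on *closed paths of the trap*, rather than on single symbols. Reversibility makes these paths act injectively on the unknown states. The walk therefore either dies, which the hypothesis did not predict, or spreads almost uniformly over a set of states where the hypothesis makes an error.

### 5.2 The RPL\* Algorithm

> **Algorithm 1 (RPL\*).** Set $S=E=\{\varepsilon\}$ and repeat the following round.
> 1. Close the table and build the hypothesis $H$.
> 2. Run the local test. If it finds a witness, go to step 5.
> 3. If $H$ has a trap, run the trap test until it finds a witness, and go to step 5.
> 4. Run the completion test. If it finds no witness, return $H$.
> 5. Use the witness to add a string to $E$.

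We now define each of these steps.

**The Observation Table.** The learner keeps a prefix-closed set $S$ and a set $E$ of suffixes, with $\varepsilon\in E$. It records $\mathrm{row}(x)=(P(xe))_{e\in E}$ for every $x\in S\cup SA$. The rows of $S$ are pairwise distinct. To *close* the table, it repeatedly adds to $S$ a string $sa\in SA$ whose row is not yet a row of $S$.

The hypothesis $H$ has state set $S$ and initial state $\varepsilon$. Its transition $s\circ a$ is the element of $S$ with the same row as $sa$. The state $s$ has label $P(s)$, and is final if this label is MEMBER.

We write $[x]=\varepsilon\circ x$. Since $S$ is prefix-closed, $[s]=s$ for all $s\in S$. A state labelled DEAD has an all-DEAD row, so it is unique and all its transitions return to it.

A *witness* is a pair $(x,e)$ with $e\in E$ and $P(xe)\ne P([x]e)$.

**Lemma 5.1 ([11]).** *Given a witness $(x,e)$, at most $\lceil\log_2|x|\rceil+2$ queries find a suffix of $xe$ whose addition to $E$ forces $S$ to grow.*

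*Proof.* Write $x=x_1\cdots x_\ell$ and $\alpha_i=P([x_1\cdots x_i]\,x_{i+1}\cdots x_\ell e)$. Since $\alpha_0\neq\alpha_\ell$, binary search finds $i$ with $\alpha_i\ne\alpha_{i+1}$. Put $s=[x_1\cdots x_i]$, $a=x_{i+1}$ and $e'=x_{i+2}\cdots x_\ell e$. Then $e'$ separates $sa$ from $s\circ a$. The row of $sa$ already differed from every other row of $S$. ∎

Distinct elements of $S$ reach distinct states of $M$. Hence there are at most $n+1$ rounds, and $|E|\le|S|\le n+1\le 2n$ after each closure. Filling the table costs $O(|A|n^2)$ queries over the whole execution.

**The Local Test.** For every viable $s\in S$, we check that
$$P(sy)=P(s\circ y)\qquad\text{for all }|y|\le k+1. \tag{1}$$
We explore the strings $y$ breadth-first and stop at the first failure, which gives the witness $(sy,\varepsilon)$. When both sides are DEAD we do not extend $y$, since both sides then remain DEAD. The test costs at most $|A|\gamma n$ queries.

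After it passes, each $s\in S$ has at most $\gamma$ strings $v$ with $|v|\le k$ and $s\circ v$ viable.

**Traps.** A *trap* is a component $B$ of $H$ whose states are all labelled LIVE, and whose transitions all lead to $B$ or to the DEAD state.

Suppose that a viable state of $H$ cannot reach a MEMBER state. Then any terminal component among the viable states that it reaches is a trap.

Every state $b$ of a trap has a transition inside the trap. Indeed, $P(b)=$ LIVE, so $ba$ is viable for some symbol $a$, and then so is $b\circ a$.

**The Completion Test.** Suppose that $H$ has no trap. For each viable $s\in S$, choose a shortest string $z_s$ such that $s\circ z_s$ is labelled MEMBER. We check that
$$P(s\,y\,z_{s\circ y})=\text{MEMBER}\qquad\text{whenever } s\in S,\ |y|\in\{k,k+1\},\ s\circ y\text{ is viable}. \tag{2}$$
A failure gives the witness $(syz_{s\circ y},\varepsilon)$. The test costs at most $(|A|+1)\gamma n$ queries.

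**The Trap Test.** Let $B$ be a trap. Its *window graph* $W$ records the last $k$ steps of a run in $B$.

- The vertices are the pairs $(b,v)\in B\times A^k$ with $b\circ v\in B$. We put $\mathrm{end}(b,v)=b\circ v$.
- If $b\circ va\in B$, write $va=cv'$ with $c\in A$. There is an edge labelled $a$ from $(b,v)$ to $(b\circ c,v')$.

For $k=0$, the graph $W$ is just $B$. Following an edge labelled $a$ changes the end by $\circ\,a$. Every path of length at least $k$ into $(b,v)$ has a label ending in $v$.

The graph $W$ is strongly connected, with diameter less than $n+k$: to reach $(b',v')$, move the end to $b'$ and then read $v'$. Since the local test passed, $g=\lceil |W|/|B|\rceil$ is at most $\gamma$, where $|W|$ counts vertices. Each $b\in B$ lies on a cycle in $B$, so we may fix a vertex $\beta_b$ whose end is $b$.

Fix a root $\rho=(b_0,v_0)$ and put $x_0=b_0v_0$. For each vertex $\beta$, let $p_\beta$ label the path from $\rho$ to $\beta$ in a fixed breadth-first tree, and let $r_\beta$ label a shortest path from $\beta$ to $\rho$. Each edge $\beta\xrightarrow{a}\beta'$ defines a *loop* $p_\beta\, a\, r_{\beta'}$.

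Call the loops $c_1,\dots,c_m$. They are non-empty, and $1\le m\le |A|\gamma n$. Each string $p_\beta r_\beta$ is either empty or the loop of a tree edge. For every product $w$ of loops, $[x_0wp_\beta]=\mathrm{end}(\beta)$.

Given a number $N$, put $T=2mN^2$. A *probe* is a string $x=x_0w$, where $w$ is a product of $t$ independent uniformly chosen loops, and $t$ is uniform in $\{T,\dots,2T-1\}$. There are two kinds of check, and each check uses a fresh probe $x$.

- A *row check* picks $b\in B$ uniformly and compares $\mathrm{row}(xp_{\beta_b})$ with $\mathrm{row}(b)$. It costs $|E|$ queries.
- A *label check* picks a vertex $\beta$ and $y\in A\cup\{\varepsilon\}$ uniformly, and compares $P(xp_\beta y)$ with $P(\mathrm{end}(\beta)\circ y)$. It costs one query.

Any disagreement gives a witness.

The trap test runs in phases $N=|E|,2|E|,4|E|,\dots$ until it finds one. Phase $N$ makes $N/|E|$ row checks and $Ng(|A|+1)$ label checks, for a total of $O(|A|\gamma N)$ queries.

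### 5.3 Analysis of the Trap Test

We begin with a fact about random walks.

**Lemma 5.2.** *Let $f_1,\dots,f_m$ be partial injections on a set $K$ of size $\kappa$, whose edges make $K$ strongly connected. A walk starts anywhere in $K$, applies a uniformly random $f_i$ at each step, and stops if the value is undefined. Let $V(q)$ be its expected number of visits to $q$ at times $0,\dots,T-1$.*

1. *If some $f_i$ is not total, then $\sum_qV(q)\le m\kappa^2$ for every $T$.*
2. *If every $f_i$ is total and $T\ge2m\kappa^2$, then $V(q)\ge T/(2\kappa)$ for every $q$.*

*Proof.* Order the points so that their values are $V_1\ge\dots\ge V_\kappa$, and put $V_{\kappa+1}=0$. Let $U$ consist of the first $j$ points. Let $\mathrm{out}$ count the pairs $(q,i)$ with $q\in U$ and $f_i(q)$ undefined or outside $U$. Let $\mathrm{in}$ count the pairs with $q\in K\setminus U$ and $f_i(q)\in U$.

Injectivity gives $\mathrm{in}\le\mathrm{out}$. Strong connectivity gives $\mathrm{out}\ge1$ when $j<\kappa$. In case 1, we also have $\mathrm{out}\ge1$ when $j=\kappa$.

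In its first $T$ steps, the walk leaves $U$ at most once more often than it enters $U$. Taking expectations,
$$\frac{\mathrm{out}\cdot V_j}{m}-\frac{\mathrm{in}\cdot V_{j+1}}{m}\le1 .$$
Hence $V_j-V_{j+1}\le m$ whenever $\mathrm{out}\ge1$. In case 1, summing over $j$ gives $V_1\le m\kappa$. In case 2, we have $V_1\ge T/\kappa$, so $V_\kappa\ge T/\kappa-m\kappa\ge T/(2\kappa)$. ∎

For the rest of this subsection, assume that $X$ is componentwise $k$-reversible. Let $G$ be the graph on the viable states of $M$ that has an edge $q\to q\cdot c_i$ whenever $q\cdot c_i$ is viable. A component of $G$ is *closed* if every loop maps it into itself.

**Lemma 5.3.** *Let $K$ be a component of $G$ that contains an edge, and let $q,q'\in K$. Let $y,y'$ label paths in $W$ from $\rho$ to the same vertex. If $q\cdot yw=q'\cdot y'w\in K$ for some string $w$, then $q\cdot y=q'\cdot y'$.*

*Proof.* The set $K$ lies in a single component $C$ of $M$. There are non-empty products of loops $u,u'$ with $q\cdot u=q$ and $q'\cdot u'=q'$. By taking powers, we may assume that both have length at least $k$.

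The strings $uy$ and $u'y'$ label paths into the same vertex $(b,v)$. Therefore $uy=tv$ and $u'y'=t'v$ for some strings $t,t'$. The states $p=q\cdot t$ and $p'=q'\cdot t'$ lie on runs from $K$ to $K$, so they belong to $C$. Moreover, $p\cdot vw=p'\cdot vw\in C$. Definition 2.3 gives $p\cdot v=p'\cdot v$, which is the claim. ∎

Taking $y=y'=\varepsilon$ shows that each loop induces a partial injection from $K$ to $K$. This is trivially true of a component without edges as well. In particular, every loop permutes every closed component.

**Lemma 5.4.** *Let $O$ be a closed component of $G$, and put $O_\beta=O\cdot p_\beta$.*

1. *The string $p_\beta$ maps $O$ bijectively onto $O_\beta$, and all states of $O_\beta$ are viable.*
2. *There are a vertex $\beta$, a state $q\in O_\beta$ and $y\in A\cup\{\varepsilon\}$ such that $\lambda(q\cdot y)\ne P(\mathrm{end}(\beta)\circ y)$.*

*Proof.* Part 1 holds because $p_\beta r_\beta$ permutes $O$.

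For part 2, we first show that $O_\beta\cdot a\subseteq O_{\beta'}$ for every edge $\beta\xrightarrow{a}\beta'$. Let $q\in O$. Then $q\cdot p_\beta a r_{\beta'}\in O$. Since $p_{\beta'}r_{\beta'}$ permutes $O$, this state equals $q'\cdot p_{\beta'}r_{\beta'}$ for some $q'\in O$. Lemma 5.3, with $w=r_{\beta'}$, gives $q\cdot p_\beta a=q'\cdot p_{\beta'}\in O_{\beta'}$.

Now suppose that part 2 fails, and let $U=\bigcup_\beta O_\beta$. Taking $y=\varepsilon$ shows that every state of $U$ is labelled LIVE. Let $q\in O_\beta$ and $a\in A$. If $a$ labels an edge out of $\beta$, then $q\cdot a\in U$. Otherwise $\mathrm{end}(\beta)\circ a$ is labelled DEAD, because $B$ is a trap, and so $q\cdot a=\bot$. Thus no final state is reachable from $U$. This contradicts part 1. ∎

**Lemma 5.5.** *If $N\ge n$, then phase $N$ finds a witness with probability at least $1-\exp(-N/(32n))$.*

*Proof.* Follow the state of $M$ along a probe, one loop at a time, starting from $\langle x_0\rangle$. The walk never returns to a component of $G$ that it has left. By Lemma 5.2(1), its expected total time in components that are not closed is at most $\sum_K m|K|^2\le mn^2\le T/2$.

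By Markov's inequality, with probability at least $1/2$ the state after $T$ loops is $\bot$ or lies in a closed component $O$. Conditional on such a state in $O$, Lemma 5.2(2) shows that the whole probe ends at each state of $O$ with probability at least $1/(2|O|)$.

At least one of the following two events therefore has probability at least $1/4$.

**Case 1.** *After $T$ loops, the state is $\bot$, or lies in a closed component $O$ with $|O||B|>2n$.*

If the state is $\bot$, a row check certainly finds a witness. Otherwise, consider the $|O||B|$ pairs $(b,q)$ with $b\in B$ and $q\in O_{\beta_b}$. Such a pair passes a row check only if $(\lambda(q\cdot e))_{e\in E}=\mathrm{row}(b)$. The rows of $B$ are distinct, so each $q$ passes with at most one $b$. Hence at most $n$ pairs pass, which is fewer than half of them.

Each pair is examined with conditional probability at least $1/(2|O||B|)$. A row check thus finds a witness with overall probability at least $1/16$. The phase makes at least $N/(2n)$ independent row checks.

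**Case 2.** *After $T$ loops, the state lies in a closed component $O$ with $|O||B|\le2n$.*

A label check examines the triple given by Lemma 5.4(2) with conditional probability at least
$$\frac1{2|O|\,|W|\,(|A|+1)}\ \ge\ \frac1{4ng(|A|+1)} .$$
It thus finds a witness with overall probability at least $1/(16ng(|A|+1))$. The phase makes $Ng(|A|+1)$ independent label checks.

In either case, the phase finds no witness with probability at most $\exp(-N/(32n))$. ∎

### 5.4 Correctness and Termination of RPL\*

**Lemma 5.6.** *If $X$ is $k$-reversible and RPL\* returns $H$, then $H$ is isomorphic to $M$.*

*Proof.* Let $s\in S$, $a\in A$ and $t=s\circ a$. We claim that $\langle sa\rangle=\langle t\rangle$. If $P(t)=$ DEAD, then $P(sa)=$ DEAD too, and the claim holds. Otherwise $s$ and $t$ are viable, and (1) gives
$$P(sav)=P(t\circ v)=P(tv)\qquad\text{for all }|v|\le k .$$
So $sa$ and $t$ have the same completions of length less than $k$.

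Now let $|v|=k$. Either $sav$ and $tv$ are both DEAD, or by (2) they share the completion $z_{t\circ v}$. In both cases $\langle sav\rangle=\langle tv\rangle$, using $k$-reversibility in the second. So $sa$ and $t$ also have the same completions of length at least $k$, and the claim follows.

By induction, $\langle x\rangle=\langle[x]\rangle$ for all $x$. The map $s\mapsto\langle s\rangle$ is therefore surjective and preserves transitions and labels. It is injective because the rows of $S$ are distinct. ∎

**Theorem 5.7.** *Let $X$ be $k$-reversible. Then RPL\* halts with probability 1 and returns the minimal DFA for $X$. It asks $O(|A|\gamma n^2)$ prefix queries in expectation, and its expected running time is polynomial in $n$, $|A|$ and $\gamma$.*

*Proof.* Correctness is Lemma 5.6.

Consider one trap test, conditional on the execution so far, and let $N^*$ be its last phase. The first phase has $N\le2n$, and $N$ doubles each time. By Lemma 5.5, $\mathbb E[(N^*)^d]=O(n^d)$ for every fixed $d$. In particular, the test asks $O(|A|\gamma n)$ queries in expectation.

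A witness from the local or completion test has $|x|=O(n+\gamma)$. When the trap test runs, we have $k<\gamma$, since the trap contains a run of length $k$. Its witness therefore has
$$|x|=O\bigl(|A|\gamma n\,(N^*)^2(n+\gamma)\bigr).$$
In every case, the binary search of Lemma 5.1 costs $O(|A|\gamma n)$ expected queries.

There are at most $n+1$ rounds, and the table costs $O(|A|n^2)$ queries in all. This gives the query bound.

Each string in $E$ is no longer than the sum of the lengths $|x|$ of the witnesses found so far. The running time is thus polynomial in $n$, $|A|$, $\gamma$ and the sum of the values $N^*$. The moment bound completes the proof. ∎

Once $M$ is known, the learner can answer correction queries and equivalence queries by itself. If we need only *some* completion, the weaker assumption suffices.

**Theorem 5.8.** *Let $X$ be componentwise $k$-reversible, and let $x$ be viable. A completion of $x$ of length less than $n$ can be found with $O(|A|\gamma n^2)$ expected prefix queries, in expected time polynomial in $n$, $|A|$, $\gamma$ and $|x|$.*

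*Proof.* Run RPL\* on $\{z:xz\in X\}$, by prepending $x$ to every query. The minimal DFA of this language is the part of $M$ reachable from $\langle x\rangle$. It satisfies Definition 2.3, and neither $n$ nor $\gamma$ increases.

Stop as soon as $S$ contains a member. Until then, $H$ has a LIVE initial state and no MEMBER state, so it has a trap and step 4 is never reached. The cost analysis of Theorem 5.7 used only Definition 2.3, so it applies here. The prefixes of the member found reach distinct viable states, which bounds its length. ∎

### 5.5 RPL\* without Randomness

We use a theorem of Reingold, Trevisan and Vadhan [9] on universal traversal sequences for consistently labelled digraphs. In time polynomial in $N$ and $m$, one can construct a sequence over $\{1,\dots,m\}$ with the following property. For any $m$ permutations that act transitively on $N$ points, applying them in the order given by the sequence visits every point, from any start.

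**Proposition 5.9.** *The $k$-reversible languages can be learned exactly from prefix queries by a deterministic algorithm, in time polynomial in $n$, $|A|$ and $\gamma$.*

*Proof.* Replace the trap test as follows. For $N=1,2,\dots$, read the above sequence as a sequence of loops. For every initial segment $w$ of it and every loop $c_i$, perform all possible label checks on $x_0w$ and on $x_0wc_i$.

Let $R$ be the set of states reachable in $G$ from $\langle x_0\rangle$, which is viable by (1). For every product $w$ of loops, the string $x_0w$ ends in $v_0$. By $k$-reversibility, each loop is therefore a partial injection on all of $R$. Extend these injections to permutations of $R$, which then act transitively.

When $N=|R|$, the actual walk either dies or visits all of $R$. So if some loop sends a state of $R$ to $\bot$, one of the strings tested is DEAD and gives a witness. Otherwise, $R$ is a closed component, the walk visits all of it, and Lemma 5.4(2) gives a witness. Thus the test ends with $N\le n$. ∎

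## 6 Evaluation

We evaluate RPL\* theoretically. We first check that it covers the benchmarks of [6], and then ask whether any learner could do better.

### 6.1 The Benchmark Languages

The following statements hold for every nesting limit.

- **`arith` is 0-reversible.** A state is a depth, together with a bit that says whether an operand is expected. Each symbol acts injectively, and there is one final state.
- **`dyck` is 0-reversible.** A state is a stack of open brackets. Pushing or popping a given bracket is injective, and only the empty stack accepts.
- **`date` is 4-reversible.** All members have the same length, and the completions of a viable string of length at least 5 depend only on its length.
- **`json` is 3-reversible**, where we read both quotation marks as one symbol. A state consists of a depth, a key-or-value bit, and a position. The positions are: before a token (0), after its opening quote (1), after a quote and a non-quote (2), after two quotes (3), and after a finished token (4). There is one final state. A symbol can merge only positions $\{2,3\}$ or $\{3,4\}$ of the same token. Tracing these pairs backwards along common symbols, the longest chain is $\{3,4\}\leftarrow\{1,3\}\leftarrow\{0,1\}$, which has two steps.

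### 6.2 Comparing RPL\* with an Optimal Learner

Our lower bounds apply to randomised procedures that succeed with probability at least $1/2$, even if they are given a bound on $n$. By Markov's inequality they also apply, up to a factor of 2, to the expected cost of procedures that never err. We use a standard adversary argument.

**Lemma 6.1.** *Let $\mathcal F$ be a finite family of languages, and let $P_0$ be a function on strings. Suppose that, on each string, the prefix oracle of at most one language in $\mathcal F$ disagrees with $P_0$. Then at least $|\mathcal F|/2-1$ queries are needed to identify a target in $\mathcal F$. The same bound holds for finding a string on which the target's oracle disagrees with $P_0$.*

*Proof.* Fix the random choices of a procedure that asks $Q$ queries, and answer according to $P_0$. This is its true run for all but at most $Q$ targets, and its output is correct for at most one target. On a uniformly random target, it therefore succeeds with probability at most $(Q+1)/|\mathcal F|$. ∎

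**Theorem 6.2.** *For every alphabet with $|A|\ge2$:*

1. *learning the 0-reversible languages with at most $n$ viable states requires $\Omega(|A|n^2)$ prefix queries;*
2. *learning the $k$-reversible languages with at most $k+1$ states, or finding a member of such a language, requires $|A|^k/2-1$ prefix queries.*

*Proof.* For part 1, fix $a\in A$ and put $h=\lfloor n/2\rfloor$. Take a path $s_0,\dots,s_{h-1}$ and a cycle $t_0,\dots,t_{h-1}$, both labelled by $a$. The initial state is $s_0$ and the final state is $t_0$. For each symbol $c\ne a$, choose a permutation $\pi_c$ of $\{0,\dots,h-1\}$ and set $s_i\cdot c=t_{\pi_c(i)}$. All other transitions go to $\bot$.

With $d=h(|A|-1)$, this gives $(h!)^{|A|-1}\ge(h/\mathrm e)^d$ distinct 0-reversible languages. Only queries $a^ica^j$ with $i<h$ depend on the permutations. Such a query returns MEMBER if $\pi_c(i)+j\equiv0\pmod h$, and LIVE otherwise.

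Fix the random choices of a learner that asks $Q$ queries, so that it is correct on at least half of the targets. Discard all queries whose answers are already determined. What remains is a binary decision tree of depth at most $Q$, with at most $d$ MEMBER answers on each branch. Putting $Q'=\max(Q,d)$ and counting leaves,
$$\tfrac12(h/\mathrm e)^d\ \le\ \sum_{j\le d}\binom{Q'}{j}\ \le\ (\mathrm eQ'/d)^d .$$
So $Q'\ge dh/(2\mathrm e^2)$. For $h\ge15$ this exceeds $d$, and hence $Q=Q'=\Omega(|A|n^2)$.

For part 2, consider the languages $A^*v$ with $|v|=k$. They are $k$-reversible, have $k+1$ states, and are pairwise disjoint. Every string is viable for each of them. Apply Lemma 6.1 with $P_0\equiv$ LIVE. ∎

Thus RPL\* is optimal up to a constant factor for $k=0$. Since 0-reversible languages are $k$-reversible, the query complexity is $\Theta(n^2)$ for every fixed $k$ and $A$.

### 6.3 The Need for Reversibility

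We now consider classes of regular languages over varying alphabets. Here "polynomial" means polynomial in $n$ and $|A|$. Morphisms may erase symbols.

**Theorem 6.3.** *Let $\mathcal C$ be closed under intersection and inverse morphisms, and let it contain the language $\{ab\}$. If every language in $\mathcal C$ is 0-reversible, then $\mathcal C$ is exactly learnable with $O(|A|n^2)$ expected prefix queries. Otherwise, $2^{\Omega(n)}$ queries are necessary, even with $|A|=O(n)$.*

*Proof.* The upper bound is Theorem 5.7.

Suppose that $Y\in\mathcal C$ is not 0-reversible. Then there are strings $u,u',w,z$ with $uw,\,u'w,\,uz\in Y$ and $u'z\notin Y$.

Use the alphabet $\{0_i,1_i:1\le i\le h+1\}$. Let $\Pi$ consist of the strings that have exactly one symbol of each index, in increasing order of index. For $i\le h$, let the morphism $\varphi_i$ send symbols of index $i$ to $a$, symbols of index $i+1$ to $b$, and all other symbols to $\varepsilon$. Then $\Pi=\bigcap_i\varphi_i^{-1}(\{ab\})\in\mathcal C$.

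Given $\sigma\in\{0,1\}^h$ and $i\le h$, define a morphism $\psi_i$ as follows. It sends the symbol of index $i$ with value $\sigma_i$ to $u$, and the other symbol of index $i$ to $u'$. It sends $0_{h+1}$ to $w$ and $1_{h+1}$ to $z$, and it erases all other symbols. Put
$$X_\sigma=\Pi\cap\bigcap_{i\le h}\psi_i^{-1}(Y)\ \in\ \mathcal C .$$

Let $\Pi_0$ be the set of strings in $\Pi$ that end in $0_{h+1}$. Then $X_\sigma$ consists of $\Pi_0$ and the single string that spells $\sigma1$. (This is a singleton language padded as in [5].) It has at most $2h+2$ viable states, and its prefix oracle differs from that of $\Pi_0$ only on that single string. By Lemma 6.1, at least $2^{h-1}-1$ queries are needed. ∎

The class of all 0-reversible languages satisfies the hypotheses, because the condition "$uw,u'w,uz\in X$ imply $u'z\in X$" is preserved by both operations. It is therefore the largest such class that is polynomially learnable.

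**Theorem 6.4.** *Let $\mathcal C$ be closed under intersection, inverse morphisms, and left and right quotients by strings. If every language in $\mathcal C$ is componentwise 0-reversible, then completions can be found with $O(|A|n^2)$ expected prefix queries. Otherwise, $n^{\Omega(\log\log n)}$ queries are necessary, even with $|A|=O(\log n)$.*

*Proof.* The upper bound is Theorem 5.8.

Suppose that the minimal DFA of some $Y\in\mathcal C$ has distinct states $p,q$ in a component $C$, with $p\cdot w=q\cdot w\in C$. Extending $w$ inside $C$ gives strings $u,v$ with
$$p\cdot u=q\cdot u=p,\qquad p\cdot v=q\cdot v=q .$$
By symmetry, we may assume that some string $z$ is accepted from $q$ but not from $p$. Let $x$ lead to $p$. Then $Y'=\{y:xyz\in Y\}$ belongs to $\mathcal C$.

Take an alphabet of $h$ symbols. For distinct symbols $a,b$, consider the morphism that sends $a$ to $u$, sends $b$ to $v$, and erases the rest. The inverse image of $Y'$ is the set $Y_{a,b}$ of strings that contain a $b$ with no later $a$. For an ordering $\pi$ of the alphabet, put
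$$X_\pi=\bigcap_{i<h}Y_{\pi_i,\pi_{i+1}}\ \in\ \mathcal C .$$

Each $Y_{a,b}$ has a two-state DFA, so $X_\pi$ has at most $2^{h-1}$ states. Every string is viable for $X_\pi$, since $\pi_1\cdots\pi_h$ completes it. A member of $X_\pi$ determines $\pi$: order the symbols by their last occurrences, putting an absent symbol first. So these languages are pairwise disjoint.

By Lemma 6.1 with $P_0\equiv$ LIVE, completing $\varepsilon$ takes at least $h!/2-1$ queries. Take $h=\lfloor\log_2n\rfloor+1$. ∎

Theorem 6.4 applies in particular to every variety of regular languages. The strings $u,v$ form the familiar flip-flop, whose absence characterises the pseudovariety **ER** [10].

### 6.4 Unrestricted Nesting

The condition in Definition 2.2 makes sense for non-regular languages too, if $\langle x\rangle$ is read as the set of completions of $x$. However, our results do not extend to this setting.

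**Proposition 6.5.** *There is a family of LL(1) grammars of size $O(h^2)$ whose languages satisfy Definition 2.2 with $k=0$ and have a member of length $h$, but for which finding any member by prefix queries takes time $2^{\Omega(h)}$.*

*Proof.* Use the symbols $0_i,1_i$ for $1\le i\le h$. Given $\sigma\in\{0,1\}^h$, let $a_i$ be the symbol of index $i$ with value $\sigma_i$, and let $\bar a_i$ be the other one. Take the grammar
$$Z\to N_1\cdots N_h,\qquad N_i\to a_i\ \mid\ \bar a_i\,N_{i+1}\cdots N_hN_1\cdots N_i .$$

After $Z$ is expanded, the parser's stack is always a suffix of a power of $N_1\cdots N_h$, so it is determined by its height. Each $a_i$ changes the height by $-1$, and each $\bar a_i$ changes it by $h-1$. Two strings with a common completion thus leave equal stacks, which proves reversibility.

Split strings into consecutive blocks of $h$ symbols. A member with $j$ barred symbols has $j+1$ blocks, so one of its blocks spells $\sigma$. On a string with no block spelling $\sigma$, the stack therefore never empties. The answer is then LIVE if the indices run cyclically through $1,\dots,h$, and DEAD otherwise, regardless of $\sigma$.

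Queries and output of total length $\ell$ contain at most $\ell/h$ blocks. Arguing as in Lemma 6.1, the success probability for uniformly random $\sigma$ is at most $\ell/(h2^h)$. ∎

## 7 Discussion

### 7.1 The RPL\* Algorithm

PL\* saves table queries by using DEAD answers. RPL\* also draws a conclusion from LIVE answers: each one promises a completion, so any hypothesis that cannot produce one is refuted. Reversibility lets the learner turn that refutation into a concrete witness at polynomial cost.

The result has limits. The learner must be given a valid $k$. Its probes are long, so optimal query complexity does not imply optimal running time. Its cost is measured in the number of states, which for `dyck` is exponential in the nesting limit. We have not implemented the algorithm.

### 7.2 Future Work

For growing $k$, a polynomial gap remains between the upper bound $O(|A|^{k+1}n^2)$ and the lower bound $\Omega(|A|n^2+|A|^k)$. It would also be useful to find the least total query length, and to know whether a deterministic learner can achieve $O(|A|n^2)$ queries. Finally, Proposition 6.5 shows that exact example-free learning of grammars will need an assumption beyond reversibility.

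## 8 Conclusion

For each fixed $k$, prefix queries alone identify every $k$-reversible language in polynomial time. This covers all four benchmarks of [6]. For 0-reversible languages, $\Theta(|A|n^2)$ queries are necessary and sufficient. Under the closure assumptions of Section 6.3, 0-reversibility characterises efficient exact learning, and componentwise 0-reversibility characterises efficient completion.

## References

[1] D. Angluin. A note on the number of queries needed to identify regular languages. *Information and Control* 51(1):76–87, 1981.

[2] D. Angluin. Inference of reversible languages. *Journal of the ACM* 29(3):741–765, 1982.

[3] D. Angluin. Learning regular sets from queries and counterexamples. *Information and Computation* 75(2):87–106, 1987.

[4] L. Becerra-Bonache, A. H. Dediu and C. Tîrnăucă. Learning DFA from correction and equivalence queries. In *ICGI*, 2006.

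[5] S. Bhattamishra, P. Blunsom and V. Kanade. Hardness of learning regular languages in the next symbol prediction setting. arXiv:2510.18634, 2025.

[6] E. Fernando, S. Rubin and R. Gopinath. Example-free learning of regular languages with prefix queries. arXiv:2504.02170, 2025.

[7] L. Kruger, S. Junges and J. Rot. Error-awareness accelerates active automata learning. arXiv:2602.21674, 2026.

[8] D. Lind and B. Marcus. *An Introduction to Symbolic Dynamics and Coding*. Cambridge University Press, 1995.

[9] O. Reingold, L. Trevisan and S. Vadhan. Pseudorandom walks on regular digraphs and the RL vs. L problem. In *STOC*, 2006.

[10] J. Rhodes and B. Steinberg. *The q-theory of Finite Semigroups*. Springer, 2009.

[11] R. L. Rivest and R. E. Schapire. Inference of finite automata using homing sequences. *Information and Computation* 103(2):299–347, 1993.

[12] D. Ron and R. Rubinfeld. Exactly learning automata of small cover time. *Machine Learning* 27:69–96, 1997.

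[13] J. R. Stallings. Topology of finite graphs. *Inventiones Mathematicae* 71:551–565, 1983.

[14] C. Tîrnăucă and T. Knuutila. Polynomial time algorithms for learning k-reversible languages and pattern languages with correction queries. In *ALT*, 2007.
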